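# Pandora's Box with Strategic Query Prices for LLM Cascading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pandora's Box model of Large Language Model (LLM) cascading, the cost of opening a box is a price, and the provider collects it whether or not its output is used. We ask what a cascade is worth once competing providers set these prices in response to it. The resulting game is a first-price auction in which each provider chooses only a cap on its bid, namely its reservation index.

For identical providers, we find the unique equilibrium in closed form. With two such providers, a perfect evaluator of outputs is the worst one the buyer can have. For $A$ arbitrary providers, the buyer gets at most what it would get by paying cost after one random provider is removed, plus $e^{-A}$ times the average net quality. Where one-shot routing yields a small utility $m$, cascading can yield about $m^3/2$, but no less. Total welfare is always at least $1-1/e$ of the optimum. Each of these bounds is tight, and the welfare bound persists when the buyer must learn the evaluator and the output distributions online.

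## 1. Introduction

A firm that buys LLM inference can *route* each request to one API. It can also *cascade*, querying APIs in turn until an evaluator accepts an output. Belloni, Chen and Wei (2026) model cascading as a Pandora's Box problem in which each API produces a random output and a shared evaluator determines its value. They show by example that the optimal cascade can beat the best router by a constant per request. They also design the Double Optimistic Weitzman's rule (DOW), which learns this cascade online. Throughout, the query costs are fixed.

In classical search, an inspection cost is effort that nobody receives. In a cascade, it is a provider's revenue. A router buys from only one provider, so a provider must make the best offer to earn anything. A cascade comes back to a losing provider whenever the earlier outputs are poor. Providers therefore acquire captive demand, whose size depends on how well the evaluator detects poor outputs. This leads to our question: **does cascading still pay when the APIs set their own prices?**

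### 1.1. Our Contributions

First, we solve the game for identical APIs with an arbitrary nondegenerate value distribution. The equilibrium is unique, and each provider earns what it could earn by being last in the cascade (Theorem 1). We then find the evaluator that is worst for the buyer (Theorem 2). Take two APIs that are free to run, each correct with probability $0.3$. At cost, a perfect evaluator raises the buyer's utility from $0.3$ to $0.51$. Once the providers reprice, it lowers the utility to $0.09$.

Second, we bound the buyer's utility in every equilibrium with heterogeneous APIs. Repricing costs the buyer at least as much as losing a random API, up to a term with the sharp constant $e^{-A}$ (Theorem 3). The worst case relative to routing is cubic, with the sharp constant $1/2$ (Theorem 4).

Third, we show that every equilibrium retains a fraction $1-1/e$ of the optimal welfare. This is tight when an in-house model is present (Theorem 5). The same fraction holds, up to regret terms, when a DOW-type learner faces providers who adjust their prices over time (Theorem 6).

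### 1.2. Related Literature

First, our model builds on LLM cascading (Chen et al. 2024) and contextual Pandora's Box problems (Atsidakou et al. 2024, Liu et al. 2025, Belloni et al. 2026), where costs are exogenous. Work on strategic LLM providers studies test-time compute (Artola Velasco et al. 2026), a provider's own routing policy (Mahmood 2026), and procurement auctions (Rontogiannis et al. 2026). The preprint *Specialists Hold, Generalists Discount* (2026) proves existence of equilibria, and computes them numerically, for suppliers bidding into a fixed routing rule. We know of no earlier analysis of competition in query prices against an optimal sequential searcher with general values.

Second, in price-directed search, sellers are paid upon purchase (Armstrong 2017, Choi et al. 2018). In Ding et al. (2023), boxes choose what information to reveal. The closest models to ours are those of price dispersion (Burdett and Judd 1983, Ireland 1993, McAfee 1994). For pass/fail values, our game is the Ireland–McAfee game after a change of variables, so that equilibrium is known. It is also known, in other markets, that better-informed buyers can face softer competition (Armstrong and Zhou 2022). Theorem 3 resembles Bulow and Klemperer (1996) in measuring market power by one competitor. Its logarithmic estimate is of the equal-revenue type used by Condorelli and Szentes (2020).

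Finally, we use the capped-value form of Weitzman's (1979) rule due to Kleinberg et al. (2016). They reduce a Dutch auction with inspection costs to an ordinary first-price auction, whose worst-case efficiency is $1-1/e^2$ (Jin and Lu 2022). That guarantee fails here, because a provider cannot choose its bid as a function of its realized value. Our welfare proof combines the smoothness argument of Syrgkanis and Tardos (2013) with the threshold bound behind the prophet inequality (Samuel-Cahn 1984).

### 1.3. Notations

We write $[A]=\{1,\dots,A\}$ and $z^+=\max\{z,0\}$. Distribution functions $F$ are right-continuous, $\bar F=1-F$, and $\operatorname{supp}F$ is the closed support. An empty maximum is $0$. The notation $\widetilde O$ hides logarithmic factors and the regularity constants of Section 6.

## 2. Model

There are $A\ge2$ boxes. Fix a request context $x$. Box $a$ generates an output $\omega_a$, independently across boxes, with value $v_a=\mu^*(x,\omega_a)\in[0,1]$. The decision-maker (DM) queries boxes sequentially, each at most once. It then deploys one queried output, or none for a value of $0$.

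A query to box $a$ uses computation with expected cost $k_a$, where $0\le k_a<\mathbb E v_a$. The DM pays an expected price $c_a$. Boxes in a set $S\subseteq[A]$ belong to distinct *strategic* providers, who choose $c_a\in[k_a,\mathbb Ev_a]$. Prices outside this interval cannot earn a positive profit. The other boxes are *in-house* and have $c_a=k_a$.

Let $C_a(z)=\mathbb E(v_a-z)^+$, and let $\sigma_a$ be the smallest solution of $C_a(z)=k_a$. Choosing a price is equivalent to choosing the reservation index $s_a\in[0,\sigma_a]$ with $C_a(s_a)=c_a$. Let $\kappa_a=\min\{v_a,\sigma_a\}$ have distribution function $F_a$, and define
$$R_a(z)=\mathbb E(\kappa_a-z)^+=\int_z^1\bar F_a,\qquad m_a=R_a(0)=\mathbb Ev_a-k_a .$$
Then $R_a(s_a)=c_a-k_a$ is the provider's margin per query, and $m_a$ is its *net quality*.

**Remark 1.** As in Belloni et al. (2026), a tariff may be any function $c_a(x,\omega)$ of the context and the output. The game then separates across contexts. Within a context only the tariff's mean matters, because the decision to query a box is independent of its output.

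### 2.1. The Pricing Game and Benchmarks

Until Section 6, all distributions are common knowledge. The providers post prices simultaneously, and the DM then searches optimally. An *equilibrium* has two parts:

- an optimal search policy for each price vector, with profits that are Borel functions of the prices;
- independent index distributions $(G_a)_{a\in S}$ that are mutual best responses.

For an in-house box, $G_a$ is the point mass at $\sigma_a$. Let $U$ be the DM's expected utility and $\pi_a$ the expected profit of provider $a$. Welfare is $W=U+\sum_{a\in S}\pi_a$, the deployed value net of computation.

We use two benchmarks. The first is $V=\mathbb E\max_a\kappa_a$, the value of the optimal cascade at cost, so that $W\le V$. We write $V_{-a}$ for this value without box $a$. The second is routing. If all providers are strategic and the DM commits to a single query, they face Bertrand competition. Its standard outcome gives the DM the second-largest $m_a$.

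Consider the example in Section 2.1 of Belloni et al. (2026), with their costs read as computation costs. Box 1 has value $1$ and cost $0.5$. Box 2 has cost $0.01$, and its value is $1$ with probability $0.1$ and $0$ otherwise. At cost, cascading beats routing by $0.54$ to $0.5$. When both providers set prices, routing leaves the DM $0.09$, while **every equilibrium under cascading leaves it at most $0.005$** (Section EC.3).

## 3. Policy and Equilibrium

*Weitzman's rule* sorts the boxes by decreasing index, breaking ties by label. It queries the next box as long as no value seen so far exceeds that box's index, and then deploys the best output.

Call $y_a=\min\{v_a,s_a\}=\min\{\kappa_a,s_a\}$ the *bid* of box $a$. Let $p=\max_ay_a$ and $\tau_a=\max_{j\ne a}y_j$. Let $Q_a$ indicate that box $a$ is queried.

**Proposition 1 (Demand for queries).** *For fixed indices, Weitzman's rule is optimal and yields utility $\mathbb Ep$. Under every optimal policy, each box with $s_a<\sigma_a$ satisfies*
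$$\mathbb I\{\tau_a<s_a\}\le Q_a\le\mathbb I\{\tau_a\le s_a\}\quad\text{a.s.}\tag{1}$$

The first sentence is due to Weitzman (1979) and Kleinberg et al. (2016). By (1), up to ties, a provider collects its margin exactly when its index beats every rival bid.

Under mixed strategies, the distribution functions of $y_a$, $p$ and $\tau_a$ are
$$B_a=1-\bar F_a\bar G_a,\qquad H=\prod_jB_j,\qquad H_a=\prod_{j\ne a}B_j .$$
In particular, $U=\int_0^1(1-H)$.

**Proposition 2 (Equilibrium conditions).**

*(i) An equilibrium exists.*

*(ii) In every equilibrium, each $a\in S$ satisfies*
$$R_a(z)H_a(z)\le\pi_a\ \text{ for all }z\in[0,1],\quad\text{with equality on }\operatorname{supp}G_a.\tag{2}$$
*The index distributions of two providers with positive profits have no common atom.*

*(iii) Conversely, suppose that no two of $G_1,\dots,G_A$ have a common atom, and that each $G_a$ with $a\in S$ is concentrated on maximizers of $R_aH_a$. Then these distributions and Weitzman's rule form an equilibrium.*

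All proofs are in the electronic companion.

## 4. Results under Identical APIs

In this section all providers are strategic and share a distribution $F$ that is not a point mass. We drop the subscript $a$ and put $n=A-1$.

### 4.1. The Equilibrium

A provider with index $z$ that is last in the cascade is queried with probability $F(z)^n$. Its best profit in that position is
$$\pi^*=\max_{z\in[0,1]}R(z)F(z)^n>0 .$$
Let $s_0$ be the largest maximizer, and let $\bar s>s_0$ solve $R(\bar s)=\pi^*$. Define
$$\gamma(z)=\frac{1-(\pi^*/R(z))^{1/n}}{\bar F(z)}\ \text{ for }z\le\bar s,\qquad\gamma(z)=0\ \text{ for }z>\bar s .$$

**Theorem 1 (Unique equilibrium).** *In every equilibrium, each provider earns $\pi^*$ and draws its index from the atomless distribution on $[s_0,\bar s]$ given by*
$$\bar G(z)=\max_{z'\ge z}\gamma(z').\tag{3}$$

Uniqueness holds among all equilibria, including asymmetric ones, and needs no regularity of $F$. Prices, and hence the order of the cascade, are necessarily random.

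### 4.2. The Worst Evaluator

Suppose each output is correct with probability $m$, and $v_a$ is the evaluator's posterior probability of correctness. Every distribution on $[0,1]$ with mean $m$ arises from some evaluator. A perfect evaluator gives the Bernoulli distribution. An uninformative one gives a point mass, and with $k=0$, Bertrand competition then leaves the DM $m$.

Let $\Psi(q)=1-(1-q)^n(1+nq)$, the probability of at least two successes in $A$ trials. Define
$$\underline\Psi(m)=\begin{cases}\Psi(m),&m\le n^{-2},\\[2pt] 1-\frac An\left(1-n^{-2}\right)^{n-1}(1-m),&m>n^{-2}.\end{cases}$$

**Theorem 2 (Worst evaluator).** *If the net quality is $m\in(0,1)$, then $U\ge\underline\Psi(m)$. For each $A$ and $m$, equality holds for some value distribution with $k=0$. When $m\le(A-1)^{-2}$, the perfect evaluator attains equality.*

For $A=2$, the perfect evaluator is always the worst, and it yields $m^2$. Moreover, $\underline\Psi(m)<m$ for every $A$ and $m\in(0,1)$. So with any number of providers, some evaluator makes cascading worse for the DM than routing.

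## 5. Results under Heterogeneous APIs

### 5.1. The DM's Utility

**Theorem 3 (Repricing costs one API).** *If all providers are strategic, every equilibrium satisfies*
$$U\le\frac1A\sum_{a=1}^A\left(V_{-a}+e^{-A}m_a\right).$$
*For each $A$, the constant $e^{-A}$ cannot be reduced, even for identical providers.*

The intuition is that a provider who adds much to the cascade can earn much from the last position. With two identical providers, cascading at cost can nearly double the routing utility. After repricing, the largest possible factor is $1+e^{-2}\approx1.135$.

**Remark 2.** Theorem 3 suggests a defense against identical providers. The DM commits to discarding one provider with the highest price and cascades over the rest. Pricing at cost is then an equilibrium, because a lone deviator is discarded. The DM obtains $V_{-1}$, which is never more than $e^{-A}m$ below its utility without the commitment. For Bernoulli values with $k=0$ and $m\to0$, it obtains about $(A-1)m$ instead of $\binom A2m^2$.

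**Theorem 4 (Worst case relative to routing).** *Let $0<m\le4/5$. If two strategic providers have net quality at least $m$, every equilibrium satisfies $U\ge m^3/2$. There are markets with two providers and $m_1=m_2=m$ that have an equilibrium with $U=m^3/2+O(m^4)$.*

The worst market pairs a reliable, mediocre API with one that is occasionally excellent.

**Remark 3.** Cascading can help greatly against a dominant provider. Let $k_1=k_2=0$ and $v_1=1$. Let $v_2=\epsilon$ with probability $\epsilon$, and $v_2=0$ otherwise. If both providers choose index $\epsilon$, Weitzman's rule gives $\pi_1=1-\epsilon=\max R_1H_1$, and $R_2H_2\equiv0$. By (1), this is an equilibrium. It has $U=\epsilon$, whereas routing yields $\epsilon^2$.

### 5.2. Welfare

**Theorem 5 (Welfare).** *Every equilibrium satisfies $W\ge(1-1/e)V$. Equality can hold with one strategic provider and one in-house box. With only strategic providers, there are equilibria with $W/V\le e/(e+1)+\delta$ for every $\delta>0$.*

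Since $e/(e+1)\approx0.731$ and $1-1/e^2\approx0.865$, query pricing has a strictly worse guarantee than the first-price auction, even without in-house boxes. The lower bound follows from the next lemma, which we use again in Section 6.

**Lemma 1.** *Let $p\in[0,1]$ be a random variable with distribution function $H$ that stochastically dominates $\max_{a\notin S}\kappa_a$. If $H(z)\sum_{a\in S}R_a(z)\le\Pi$ for all $z\in[0,1]$, then $\mathbb Ep+\Pi\ge(1-1/e)V$.*

## 6. Results under Unknown Reward Function

Now repeat the market for $T$ periods, with a fixed context and fresh independent outputs. In period $t$, the providers post per-query prices $c_{at}\in[k_a,\mathbb Ev_a]$, which may depend on the history. The DM sees these prices, but it knows neither the output distributions nor the evaluator. It observes the queried outputs and a noisy reward for the deployed output $\omega_{a_tt}$.

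We adopt Assumptions 3 and 4 of Belloni et al. (2026). Thus $v_a=\mu_{\theta_*}(\omega_a)$, where $\mu_\theta(\omega)=g(\theta^\top\phi(\omega))$ and $\theta_*$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Features and rewards are bounded. The link $g$ takes values in $[0,1]$ and is $L$-Lipschitz, with derivative bounded away from zero on the relevant range.

Let $\Phi_t=I+\sum_{i<t}\phi(\omega_{a_ii})\phi(\omega_{a_ii})^\top$ and $w_t(\omega)=(\phi(\omega)^\top\Phi_t^{-1}\phi(\omega))^{1/2}$. We use two known facts (Filippi et al. 2010, Abbasi-Yadkori et al. 2011; see Sections EC.3 and EC.6 of Belloni et al. 2026).

- **(F1)** There are estimators $\hat\theta_t\in\Theta$ based on past rewards, and a radius $\beta=\widetilde O(\sqrt d)$, such that with probability at least $1-1/T$, for all $t\le T$,
$$\theta_*\in\Theta_t:=\{\theta\in\Theta:\ |(\theta-\hat\theta_t)^\top\phi(\omega)|\le\beta w_t(\omega)\text{ for all }\omega\}.$$
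- **(F2)** On every sample path, $\sum_{t\le T}w_t(\omega_{a_tt})=\widetilde O(\sqrt{dT})$.

Because prices move, the DM must estimate the whole curve $C_a$. Let $\hat{\mathbb E}_{at}$ average over the $n_{at}$ past outputs of box $a$, with an empty average equal to $0$. Let $\epsilon_{at}=K\sqrt{d\log(AT)/\max\{1,n_{at}\}}$ for a large enough constant $K$. In period $t$, the DM runs Weitzman's rule with the optimistic values and indices
$$\tilde v_{at}=\sup_{\theta\in\Theta_t}\mu_\theta(\omega_{at}),\qquad\tilde s_{at}=\max\{z\in[0,1]:\tilde C_{at}(z)\ge c_{at}\},$$
where $\tilde C_{at}(z)=\sup_{\theta\in\Theta_t}\hat{\mathbb E}_{at}(\mu_\theta-z)^++\epsilon_{at}$.

Let $\mathrm{Reg}_a$ be provider $a$'s external regret. This is the supremum, over fixed prices, of its expected total gain from posting that price, with each period's rival prices and DM estimates held fixed.

**Theorem 6 (Welfare under learning).** *For arbitrary provider behavior, the expected total welfare of this policy is at least*
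$$(1-1/e)\,TV-\sum_{a\in S}\mathrm{Reg}_a-\widetilde O\big((d+A\sqrt d)\sqrt T\big).$$

Optimism has two roles in the proof. It controls the DM's loss, as in Theorem 1 of Belloni et al. (2026). It also ensures that a provider who cuts its price receives an index at least as high as the true one.

## 7. Conclusion

Savings from cascading that are measured at current prices may not survive repricing. A constant fraction of the optimal welfare always remains, but the providers can capture almost all of it, and a better evaluator can help them do so.

Two questions remain open. For markets with no in-house box, we show only that the worst-case efficiency lies in $[1-1/e,\ e/(e+1)]$. We have also allowed prices to depend on the context. Requiring one token price for all contexts would couple the games studied here.

---

# Electronic Companion

Multiplying all values and costs by a positive constant rescales every equilibrium. We may therefore use values above $1$ in examples.

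## EC.1. Proofs for Section 3

**Proof of Proposition 1.** The run of a policy does not involve $\omega_a$ until box $a$ is queried. Hence $Q_a$ is a function of the other outputs and the DM's randomization, and $(Q_a,\tau_a)$ is independent of $\omega_a$.

Let $D_a\le Q_a$ indicate deployment. Since $c_a=\mathbb E(v_a-s_a)^+$, the DM's utility is
$$\mathbb E\sum_a\left[D_av_a-Q_a(v_a-s_a)^+\right]=\mathbb E\sum_aD_ay_a-\mathbb E\sum_a(Q_a-D_a)(v_a-s_a)^+\le\mathbb Ep .$$

Weitzman's rule attains this bound, because it satisfies the pathwise identity
$$\sum_a\left[D_av_a-Q_a(v_a-s_a)^+\right]=p.\tag{4}$$
To see (4), let $l$ be the last box queried. Every earlier box $j$ has $v_j\le s_l\le s_j$. If $v_l>s_l$, both sides equal $s_l$. Otherwise the left side is the best value seen. This is the largest queried bid, and it exceeds all remaining indices.

Consequently, every optimal policy almost surely has two properties:

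- (a) it deploys any queried box with $v_a>s_a$;
- (b) $\sum_aD_ay_a=p$.

Suppose $s_a<\sigma_a$, so that $\{v_a>s_a\}$ has positive probability. On this event $y_a=s_a$. If $\tau_a<s_a$, then (b) forces $D_a=1$ and hence $Q_a=1$. If $Q_a=1$, then (a) and (b) force $\tau_a\le s_a$. Thus (1) holds almost surely on this event. The event is independent of $(Q_a,\tau_a)$, so (1) holds almost surely. ∎

**Proof of Proposition 2.** (i) We use the theorem of Simon and Zame (1990). Suppose finitely many players have compact metric strategy sets. Let $\mathcal U$ be a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. Then some Borel selection from $\mathcal U$ defines a game with a mixed Nash equilibrium.

Let $\mathcal K$ be the set of vectors $(r,q_1,\dots,q_A)$ of expected deployed value and query probabilities, over randomized policies that depend on outputs only through their values. We first show that $\mathcal K$ is compact and convex.

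Take a sequence $h$ of distinct boxes and a next action $b$, which is to query a new box, deploy a queried box, or quit. Let $f_{h,b}\in[0,1]$ be the probability that the policy begins with the queries $h$ and then takes action $b$, as a function of the values of the boxes in $h$. These functions satisfy
$$\sum_bf_{\emptyset,b}=1,\qquad\sum_bf_{(h,a),b}=f_{h,\,\text{query }a}.$$
Conversely, any solution defines a policy by taking ratios. The solutions form a closed, bounded, convex subset of a finite product of $L^2$ spaces, which is weakly compact. The set $\mathcal K$ is its image under a continuous linear map, so it is compact and convex.

Let $\mathcal U(s)$ consist of the vectors $(R_a(s_a)q_a)_{a\in S}$ for which $(r,q)$ maximizes $r-\sum_aC_a(s_a)q_a$ over $\mathcal K$. The maximizers come from optimal policies, since $\mathcal K$ includes Weitzman's rule. They form a convex set, and Berge's maximum theorem gives the remaining hypotheses of Simon and Zame.

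(ii) Let $u_a(z)$ be the expected profit from index $z\in[0,\sigma_a]$. By (1) and $R_a(\sigma_a)=0$,
$$R_a(z)\,\mathbb P(\tau_a<z)\le u_a(z)\le R_a(z)H_a(z).\tag{5}$$
For $z<\sigma_a$, deviations to $z'\downarrow z$ give $\pi_a\ge R_a(z)H_a(z)$. For $z\ge\sigma_a$, we have $R_a(z)=0\le\pi_a$.

Since $u_a=\pi_a$ holds $G_a$-almost surely, so does $R_aH_a=\pi_a$. The function $R_aH_a$ is upper semicontinuous, so its set of maximizers is closed and contains $\operatorname{supp}G_a$. This proves (2).

Suppose $a$ and $j$ have positive profits and a common atom $z$. Then the upper bound in (5) is attained and positive for both. So each of them, when its index is $z$, is almost surely queried whenever all rival bids are at most $z$. The event
$$\{s_a=s_j=z,\ v_a>z,\ v_j>z,\ y_i\le z\text{ for all }i\ne a,j\}$$
has positive probability. On it, both boxes are queried, and by (a) both are deployed. This is impossible.

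(iii) The indices are almost surely distinct. With distinct indices, Weitzman's rule has $Q_a=\mathbb I\{\tau_a\le s_a\}$. Provider $a$ therefore earns $\max R_aH_a$, and by (5) no deviation earns more. ∎

## EC.2. Identical APIs

**Proof of Theorem 1.** Fix an equilibrium, which exists by Proposition 2. Since $H_a\ge F^n$, condition (2) gives $\pi_a\ge\pi^*>0$ for all $a$.

*Step 1: Profits are equal.* Let $z=\max\operatorname{supp}G_a$. Then $B_a(z)=1$, so $H_j(z)\ge H(z)=H_a(z)$ for every $j$. By (2), $\pi_j\ge\pi_a$. As $a$ and $j$ are arbitrary, all profits equal some $\pi>0$.

*Step 2: Strategies are equal.* Suppose $G_a(z)>G_j(z)$ for some $z$. Let $z'$ be the largest point of $\operatorname{supp}G_a$ in $[0,z]$. Then $G_a(z')=G_a(z)>G_j(z')$.

Because $R(z')H_a(z')=\pi>0$, we have $\bar F(z')>0$ and $B_j(z')>0$. Hence $B_a(z')>B_j(z')$, and
$$R(z')H_j(z')=\pi\,\frac{B_a(z')}{B_j(z')}>\pi .$$
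This contradicts (2). So all providers use the same $G$, which is atomless by Proposition 2(ii).

*Step 3: The formula.* At $z=\min\operatorname{supp}G$ we have $\bar G(z)=1$. Thus $\pi=R(z)F(z)^n\le\pi^*$, and so $\pi=\pi^*$. By (2), $\operatorname{supp}G\subseteq[0,\bar s]$.

On $[0,\bar s]$, condition (2) reads $R(1-\bar F\bar G)^n\le\pi^*$. Equivalently, $\bar G\ge\gamma$, with equality on $\operatorname{supp}G$. Since $\bar G$ is nonincreasing, $\bar G(z)\ge\gamma(z')$ for all $z'\ge z$. This proves (3) when $\bar G(z)=0$. When $\bar G(z)>0$, let $z'$ be the smallest point of $\operatorname{supp}G$ in $[z,1]$. Then $\bar G(z)=\bar G(z')=\gamma(z')$, which again proves (3).

Finally, $\gamma(s_0)=1$, so $G$ is supported in $[s_0,\bar s]$. ∎

**Proof of Theorem 2.** We first check that $\underline\Psi$ is a convex minorant of $\Psi$. For $n=1$, both functions equal $q^2$.

For $n\ge2$, we have $\Psi'(q)=Anq(1-q)^{n-1}$, so $\Psi$ is convex on $[0,1/n]$ and concave on $[1/n,1]$. At $q=n^{-2}$, we have $(1-q)\Psi'(q)=1-\Psi(q)$. The tangent there passes through $(1,1)$ and is the linear piece of $\underline\Psi$. It lies below $\Psi$ on $[n^{-2},1/n]$ by convexity, and then on $[1/n,1]$ by concavity.

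For every $n$, the convex function $\underline\Psi$ has $\underline\Psi(0)=\underline\Psi'(0)=0$ and $\underline\Psi(1)=1$. Therefore $\underline\Psi(m)<m$ on $(0,1)$.

*Lower bound.* Put $q=\bar F(s_0)\in(0,1)$ and $\ell=R(s_0)/q\le1-s_0$. Then $\pi^*=q\ell(1-q)^n$ and $R(s_0+\ell u)\ge q\ell(1-u)$. By (2) and symmetry, for $u\in[0,1)$,
$$H(s_0+\ell u)\le(1-q)^A(1-u)^{-A/n}.$$
It follows that
$$\int_{s_0}^1(1-H)\ge\ell\int_0^{1-(1-q)^n}\left[1-(1-q)^A(1-u)^{-A/n}\right]du=\ell\,\Psi(q).\tag{6}$$

Below $s_0$, we have $1-H=1-F^A\ge\Psi(\bar F)$. Define $f=\bar F$ on $[0,s_0)$, $f=q$ on $[s_0,s_0+\ell)$, and $f=0$ elsewhere. Then $\int_0^1f=m$, and Jensen's inequality gives
$$U\ge\int_0^1\Psi(f)\ge\int_0^1\underline\Psi(f)\ge\underline\Psi(m).$$

*Equality.* Let $k=0$. Let the value be $1$ with probability $q\in(0,1)$, and $b<1$ otherwise. Then $s_0=b$, $\ell=1-b$, and $\gamma$ is decreasing on $[b,\bar s]$. So $\bar G=\gamma$ there, (6) is an equality, and
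$$U=b+(1-b)\Psi(q).$$
For $m\le n^{-2}$, take $b=0$ and $q=m$, which is the perfect evaluator. Otherwise take $q=n^{-2}$ and $b=(m-q)/(1-q)$. In both cases $U=\underline\Psi(m)$. ∎

## EC.3. The DM's Utility under Heterogeneous APIs

**Proof of Theorem 3.** Since $H_a\ge\prod_{j\ne a}F_j$, condition (2) gives $\prod_{j\ne a}F_j\le\min\{1,\pi_a/R_a\}$ on $[0,\sigma_a)$. Substituting $r=R_a(z)$ yields
$$V-V_{-a}=\int_0^{\sigma_a}\bar F_a\prod_{j\ne a}F_j\,dz\le\int_0^{m_a}\min\left\{1,\frac{\pi_a}r\right\}dr\le e^{-A}m_a+A\pi_a .$$
The last step splits the integral at $r=e^{-A}m_a$. Averaging over $a$ and using $U\le V-\sum_a\pi_a$ proves the bound.

*Tightness.* Take identical providers with $k=0$. Put $n=A-1$ and $\pi=e^{-A}$, and fix $r_1\in(\pi,1)$. For $r\in[r_1,1]$, define
$$z(r)=\int_r^1\frac{du}{1-(\pi/u)^{1/n}},\qquad F(z(r))=(\pi/r)^{1/n}.$$
This specifies $F$ on $[0,z_1]$, where $z_1=z(r_1)$. Place the remaining mass at the point $z_1+r_1/\bar F(z_1)$.

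Then $R(z(r))=r$, so $m=1$. The function $RF^n$ equals $\pi$ on $[0,z_1]$ and is smaller afterwards. By Theorem 1, $H=F^A$ on $[0,z_1]$. Using $1-F^n\le n\bar F$ above $z_1$, we get
$$U-V_{-a}\ge\int_0^{z_1}F^n\bar F-nr_1=\pi\log(1/r_1)-nr_1 .$$
As $r_1\downarrow\pi$, the right side tends to $(A-n)\pi=e^{-A}m$. ∎

**Proof of Theorem 4.** Call the two providers 1 and 2. Let $z_0$ be the smallest point of $\operatorname{supp}G_1\cup\operatorname{supp}G_2$. We can choose the labels so that
$$\pi_1\le R_1(z_0)F_2(z_0).\tag{7}$$
If both have an atom at $z_0$, one has zero profit by Proposition 2(ii), and we label it 1. Otherwise, choose the labels so that $z_0\in\operatorname{supp}G_1$ and $G_2$ has no atom at $z_0$. Then $H_1(z_0)\le B_2(z_0)=F_2(z_0)$, and (2) gives (7).

Let $w=m-\int_0^{z_0}(1-H)$. If $w\le0$, then $U\ge m$ and we are done. So assume $0<w\le m$.

Below $z_0$, we have $H\le B_i=F_i$ for $i=1,2$. Hence
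$$R_i(z_0)=m_i-\int_0^{z_0}\bar F_i\ge w,\qquad\bar F_2(z_0)\ge R_2(z_0)\ge w .$$
The function $R_1$ is 1-Lipschitz. For $0\le u\le w^2$, inequalities (2) and (7) therefore give
$$H(z_0+u)\le\frac{(1-w)R_1(z_0)}{R_1(z_0)-u}\le\frac{(1-w)w}{w-u}\le1-\frac{w^2-u}{w}.$$
Integrating gives $U\ge m-w+w^3/2$. The function $w-w^3/2$ is increasing on $[0,4/5]$, so $U\ge m^3/2$.

*Tightness.* Consider two strategic providers. Let $\kappa_1=\alpha$ be constant. Let $\kappa_2=\lambda\ge\alpha$ with probability $q\in(0,1)$, and $\kappa_2=0$ otherwise. On $[0,\alpha q]$, put
$$B_1(z)=\frac{\lambda-\alpha q}{\lambda-z},\qquad B_2(z)=\frac{\alpha(1-q)}{\alpha-z}.$$
These bid distributions arise from $G_1=B_1$ and the atomless distribution with $\bar G_2=(1-B_2)/q$. Both $R_1B_2$ and $R_2B_1$ are constant on $[0,\alpha q]$ and smaller afterwards. By Proposition 2(iii), this is an equilibrium, and
$$U\le\int_0^{\alpha q}(\bar B_1+\bar B_2)\le\frac{(\alpha q)^2}2\left[\frac1{\lambda-\alpha q}+\frac1{\alpha(1-q)}\right].$$
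For $\alpha=q=m$ and $\lambda=1$, the right side is $m^3/2+O(m^4)$. ∎

**The example of Section 2.1.** Consider any equilibrium of the two-provider market just described. Condition (2) at $z=0$ gives $\pi_1\ge\alpha(1-q)$. Hence $\operatorname{supp}G_1\subseteq[0,\alpha q]$, and (2) at $z=\alpha q$ gives $\pi_2\ge q(\lambda-\alpha q)$. Since $V=q\lambda+(1-q)\alpha$,
$$U\le V-\pi_1-\pi_2\le\alpha q^2 .$$
The example has $\alpha=0.5$, $\lambda=0.9$ and $q=0.1$, so $U\le0.005$.

## EC.4. Welfare

**Proof of Lemma 1.** Let $J(z)=\mathbb E\max\{z,\max_{a\in S}\kappa_a\}$. This function is nondecreasing, and $J(z)\le z+\sum_{a\in S}R_a(z)$. By independence and stochastic dominance,
$$V=\mathbb EJ\big(\max_{a\notin S}\kappa_a\big)\le\mathbb EJ(p).$$

Let $z_u=\min\{z:H(z)\ge u\}$ for $u\in(0,1]$. Then $J(z_u)$ is nondecreasing in $u$, integrates to $\mathbb EJ(p)$, and is at most $z_u+\Pi/u$. Therefore
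$$(1-1/e)V\le\int_{1/e}^1J(z_u)\,du\le\int_{1/e}^1\left(z_u+\frac\Pi u\right)du\le\mathbb Ep+\Pi.\qquad\blacksquare$$

**Proof of Theorem 5.** In-house boxes bid $\kappa_a$, and $H\le H_a$ for every $a$. By (2), Lemma 1 applies with $\Pi=\sum_{a\in S}\pi_a$. This gives $W\ge(1-1/e)V$.

*Equality.* Let all computation costs be zero. The strategic provider has $v_1=1$. The in-house box has $F_2(z)=1/(e(1-z))$ on $[0,1-1/e]$. Then $R_1H_1=1/e$ on this interval and is smaller afterwards. So $s_1=0$ is an equilibrium by Proposition 2(iii). It has $\pi_1=1/e$, $U=\mathbb Ev_2=1-2/e$ and $V=1$.

*Only strategic providers.* Again let all computation costs be zero. For $N\ge2$, put $q=1/N$ and $\rho=(1-q)^{N-1}$, and fix $\epsilon\in(0,q)$. Provider 0 has constant value $1-q$ and chooses index $0$. Each of the providers $1,\dots,N$ has value
$$0,\qquad1-\rho,\qquad M=1-\rho+q\rho/\epsilon$$
with probabilities $1-q$, $q-\epsilon$ and $\epsilon$, respectively. Their margin on $[0,1-\rho]$ is $R(z)=q(1-z)$. They use the atomless index distribution on this interval given by
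$$\bar G=(1-B)/q,\qquad B(z)=\left(\frac\rho{1-z}\right)^{1/(N-1)} .$$

For $a\ge1$, the function $R_aH_a$ equals $q\rho$ on $[0,1-\rho]$ and is smaller afterwards. For provider 0, Bernoulli's inequality gives $1-q-z\le(1-q)(1-z)^{N/(N-1)}$. Hence $R_0H_0=(1-q-z)^+B(z)^N$ is maximized on $[0,1-\rho]$ at $z=0$, and it is nonincreasing afterwards. By Proposition 2(iii), this is an equilibrium.

The DM deploys the first positive value it finds among providers $1,\dots,N$, and this value has conditional mean $1$. If there is none, it deploys the output of provider 0. So $W\le1$. On the other hand,
$$V\ge(1-q)(1-\epsilon)^N+M\left(1-(1-\epsilon)^N\right)\longrightarrow1-q+\rho\quad\text{as }\epsilon\to0 .$$
This limit tends to $1+1/e$ as $N\to\infty$. ∎

## EC.5. Welfare under Unknown Reward Function

**Proof of Theorem 6.** Let $\mathcal E_t$ be the event that $\theta_*\in\Theta_t$ and
$$\left|\hat{\mathbb E}_{at}(\mu_\theta-z)^+-\mathbb E(\mu_\theta(\omega_a)-z)^+\right|\le\epsilon_{at}\quad\text{for all }a\in[A],\ \theta\in\Theta,\ z\in[0,1].$$
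This event is determined before period $t$.

The successive queried outputs of a box are i.i.d., because each query decision precedes the output. The function $(\mu_\theta-z)^+$ takes values in $[0,1]$ and is Lipschitz in $(\theta,z)$. Apply Hoeffding's inequality on a $1/T$-net of $\Theta\times[0,1]$, with a union bound over boxes and sample sizes. Together with (F1), this gives $\mathbb P(\mathcal E_t^c)\le2/T$ for large enough $K$.

Write $\mathbb E_t$ for expectation given the history and the period-$t$ prices. On $\mathcal E_t$,
$$0\le\tilde v_{at}-v_{at}\le2L\beta w_t(\omega_{at}),\qquad C_a(z)\le\tilde C_{at}(z)\le\mathbb E_t(\tilde v_{at}-z)^++2\epsilon_{at}.\tag{8}$$
In particular, the price $C_a(z)$ receives an optimistic index of at least $z$.

Define $p_t=\max_a\min\{\tilde v_{at},\tilde s_{at}\}$ on $\mathcal E_t$, and $p_t=1$ otherwise. Let $p$ be $p_t$ at an independent, uniformly random period, and let $H$ be its distribution function. By (8), $p$ stochastically dominates $\max_{a\notin S}\kappa_a$.

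*The DM.* On $\mathcal E_t$, we have
$$c_{at}\le\tilde C_{at}(\tilde s_{at})\le\mathbb E_t(\tilde v_{at}-\tilde s_{at})^++2\epsilon_{at}.$$
Apply (4) to the optimistic values and indices, and use the conditional independence of $Q_{at}$ and $\omega_{at}$. The DM's conditional expected utility is then at least
$$\mathbb E_t\Big[p_t-2L\beta w_t(\omega_{a_tt})-2\sum_aQ_{at}\epsilon_{at}\Big].$$
Off $\mathcal E_t$, its utility is at least $-A=p_t-(A+1)$. Each query to box $a$ increases $n_{at}$, so $\sum_tQ_{at}\epsilon_{at}=\widetilde O(\sqrt{dT})$. By (F2), the DM's expected total utility is at least
$$T\,\mathbb Ep-\widetilde O\big((d+A\sqrt d)\sqrt T\big).\tag{9}$$

*The providers.* Suppose $a\in S$ posts $C_a(z)$ in period $t$, where $z\le\sigma_a$. If $p_t<z$, then $\mathcal E_t$ holds, and the new optimistic index of box $a$ exceeds every rival's optimistic bid. Box $a$ is therefore queried.

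Let $P_a$ be the provider's actual expected total profit. It follows that $P_a+\mathrm{Reg}_a\ge TR_a(z)\,\mathbb P(p<z)$. Taking limits from the right, and using $R_a=0$ on $[\sigma_a,1]$, we obtain
$$P_a+\mathrm{Reg}_a\ge TR_a(z)H(z)\quad\text{for all }z\in[0,1].$$

Lemma 1 with $\Pi=T^{-1}\sum_{a\in S}(P_a+\mathrm{Reg}_a)$ now gives
$$T\,\mathbb Ep+\sum_{a\in S}P_a\ge(1-1/e)\,TV-\sum_{a\in S}\mathrm{Reg}_a .$$
Combining this with (9) proves the theorem. ∎
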